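\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mde}{mde}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{SM.\arabic{lemma}}

\title{\bfseries Minimax precision of bounds on complier effects\\ in $2^K$ factorial experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $2^K$ factorial experiment with non-compliance, the main effect of one factor among its constant compliers can be bounded under the assumptions of Blackwell and Pashley (2024), which include a least compliant profile of the other factors. This paper finds, up to universal constants, the minimax error with which a one-wave experiment on a finite population of $N$ units can estimate those bounds. Suppose that outcomes are bounded, that the constant complier share is at least some $\rho\le0.9$, and that $N\rho^2$ exceeds a constant multiple of $K2^K$. The error is then of order $\sqrt{\Psi/(N\rho^2)}$. If the least compliant profile is known, $\Psi=2^K$ with equal arm sizes, $\Psi=2^K/K$ with the best fixed arm sizes, and $\Psi=K\log K$ when the arm sizes may be drawn at random. If it is unknown, $\Psi=K2^K$ in all three cases. With a known profile, fixed $\rho$, and random arm sizes that may be zero, the error levels off at order $\sqrt{\log N\log\log N/N}$ once $K\ge\log_2N$. The lower bounds hold even for testing the sign of the effect, so tighter identification bounds cannot avoid them.
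\end{abstract}

\section{Introduction}

A factorial experiment lets one sample answer questions about many interventions. Its efficiency comes from averaging: a main effect compares one half of the sample with the other, so its standard error is of order $N^{-1/2}$ however many factors there are. This property survives non-compliance when each assignment affects only the uptake of its own factor, because complier effects are then ratios of such averages \citep{BP23}. \citet{BP24} relax that restriction. Assuming monotonicity, a weak form of treatment exclusion, and a profile of the other factors that is least favorable to compliance, they bound the main effect of a focal factor among the units who always comply with it.

Their bounds are not ratios of simple averages. The complier share must be read from one profile, and each of the $2^{K-1}$ profiles contributes terms that are truncated before they are averaged. Their Remarks 4 and 5 raise two practical concerns, a growing number of factors and an unknown least compliant profile, and their simulations explore both. We ask how much any other estimator, any tighter bound, or any other one-wave design could achieve in these two situations.

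We answer with matching upper and lower bounds, under their assumptions and in their finite-population framework. Let the constant complier share be at least $\rho\le0.9$, and let the least compliant profile lie in a known set of $m$ candidates. When $N\rho^2$ exceeds a constant multiple of $K2^K$, the smallest worst-case error is of order $\sqrt{\Psi/(N\rho^2)}$, with $\Psi$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Arm sizes & Profile known & $m$ candidates & Profile unknown\\
\midrule
Equal & $2^K$ & $2^K\log(2m)$ & $K2^K$\\
Best fixed choice & $2^K/K$ & $2^K/K+m\log(2m)$ & $K2^K$\\
Best random choice & $K\log K$ & $K\log K+m\log(2m)$ & $K2^K$\\
\bottomrule
\end{tabular}
\end{center}
Thus every design with fixed arm sizes pays a price exponential in $K$. When the profile is known, a stack of random fractional factorials with very unequal replication reduces the price to $K\log K$, and no one-wave design reduces it further. For random arm sizes we also find the rate when there are more arms than units.

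Earlier work on allocation in factorial experiments concerns point-identified effects \citep{RPLD24}, as do recent work on factorial non-compliance by \citet{Pic26} and the minimax analyses of \citet{Hull26} and \citet{SDT26}. Several of our tools come from other fields. The term $2^K/K$ is obtained by the polynomial approximation and moment matching of \citet{LNS99} and \citet{CL11}. The term $m\log(2m)$ is the familiar cost of a non-adaptive search for an extreme mean \citep{JMNB13}. Measuring the terms of a sum with random precisions is the idea behind precision sampling \citep{AKO11} and multilevel nested simulation, from which we take antithetic differences \citep{BHR15,GH19}. The latter papers reach the parametric rate under regularity of the conditional means near the truncation point, which is not available here. Sequential sampling for related functionals is studied by \citet{LV21}, \citet{WBHJT22}, and a recent preprint on convex functionals \citep{Curv27}, which also points to earlier results for the absolute value. Those procedures see outcomes before deciding where to sample next, whereas ours assign all units at once. To our knowledge, the sharp one-wave factor $K\log K$ is new even for independent observations.

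\section{Setting}

There are $N$ units and $K\ge2$ factors with levels $\pm1$. Under assignment $\z$, unit $i$ has uptake $\bm D_i(\z)\in\{-1,1\}^K$ and outcome $Y_i(\z)\in[0,1]$. These quantities are fixed, and we call their collection a \emph{population}. Factor $k$ is focal. A \emph{profile} $\w$ is an assignment of the other factors, and it determines two arms, $(\w,+)$ and $(\w,-)$. There are $M=2^{K-1}$ profiles, and $\avg_{\w}$ denotes the average over them. Let $C_i(\w)$ indicate that $D_{ik}(\w,+)=1$ and $D_{ik}(\w,-)=-1$. We maintain Assumptions 2--5 of \citet{BP24}.

\begin{assumption}[Exclusion restriction]\label{a:er}
If $\bm D_i(\z)=\bm D_i(\z')$, then $Y_i(\z)=Y_i(\z')$.
\end{assumption}
\begin{assumption}[Conditional monotonicity]\label{a:mono}
$D_{ik}(\w,+)\ge D_{ik}(\w,-)$ for all $i$ and $\w$.
\end{assumption}
\begin{assumption}[Least compliant profile]\label{a:lcp}
A known set $\W$ of $m$ profiles contains a profile $\tilde\w$ such that $C_i(\tilde\w)\le C_i(\w)$ for all $i$ and $\w$.
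\end{assumption}
\begin{assumption}[Weak treatment exclusion]\label{a:wte}
If $D_{ik}(\w,+)=D_{ik}(\w,-)$, then $\bm D_i(\w,+)=\bm D_i(\w,-)$.
\end{assumption}

The set $\W$ is our addition and records what the researcher knows. The profile is known if $m=1$ and unknown if $m=M$. The \emph{constant compliers} are the units with $C_i(\tilde\w)=1$. Writing $\nu(\w)=N^{-1}\sum_iC_i(\w)$, their share is $\rho_c=\min_{\w\in\W}\nu(\w)$, and their main effect is
\[
\delta_k=\frac1{N\rho_c}\sum_{i=1}^NC_i(\tilde\w)\avg_{\w}\{Y_i(\w,+)-Y_i(\w,-)\}.
\]
Fix $\rho\in(0,0.9]$, and let $\mathcal P$ be the set of populations that satisfy Assumptions \ref{a:er}--\ref{a:wte} and have $\rho_c\ge\rho$. The cap on $\rho$ ensures that $\mathcal P$ leaves room for some non-compliance.

\subsection{Designs and their precision}

An \emph{allocation} is a vector $(N_{\z})$ of nonnegative integers that sum to $N$. A \emph{one-wave design} draws a seed $\omega$ whose law does not depend on the population, computes an allocation from $\omega$, and completely randomizes the units with those arm sizes. Estimators and tests may use $\omega$ and every unit's observed assignment, uptake, and outcome. All of these choices may depend on $K$, $N$, $\rho$, and $\W$.

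Let $\D_{\rm ran}$ contain all one-wave designs. Let $\D_{\rm fix}$ contain those with a deterministic allocation, which include the designs of \citet{BP24}. Let $\D_{\rm bal}\subset\D_{\rm fix}$ contain those whose arm sizes differ by at most one. Our lower bounds allow empty arms, while the designs that attain them have every $N_{\z}\ge2$ whenever $N\ge2^{K+3}$.

Let $[L,U]$ be the bounds on $\delta_k$ in Proposition 2 of \citet{BP24}, restated in \eqref{eq:LU} below. We measure a class of designs in two ways. The first is the minimax error,
\[
\err(\D)=\inf_{\text{design in }\D}\ \inf_{\widehat L,\widehat U}\ \sup_{\mathcal P}\ \E\big\{|\widehat L-L|+|\widehat U-U|\big\}.
\]
The second is a minimum detectable effect. Say that a design \emph{detects} $r$ if some test rejects with probability at most $0.05$ for every population in $\mathcal P$ with $\delta_k\le0$, and with probability at least $0.8$ for every population in $\mathcal P$ with $L>r$. Let $\mde(\D)$ be the infimum of the values $r>0$ detected by designs in $\D$.

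If an estimator has worst-case error at most $e$, then Markov's inequality and $L\le\delta_k$ show that rejecting when $\widehat L>20e$ detects $25e$. Therefore
\begin{equation}\label{eq:order}
\mde(\D)\le25\err(\D).
\end{equation}
Likewise, $[\widehat L-20e,\widehat U+20e]$ is a finite-sample 95\% confidence interval for $\delta_k$. We prove upper bounds for $\err$ and lower bounds for $\mde$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that do not depend on $K$, $N$, $\rho$, or $\W$, and $C_0$ is a sufficiently large universal constant.

\section{Precision of the bounds for constant compliers}

It helps to write the bounds so that their nonsmooth part is visible. Let $\mu_1(\w),\dots,\mu_4(\w)$ be the population averages of $C_i(\w)$ multiplied, respectively, by
\[
1-Y_i(\w,+),\qquad Y_i(\w,-),\qquad Y_i(\w,+),\qquad 1-Y_i(\w,-).
\]
Put $G_j(x)=\avg_{\w}\{x-\mu_j(\w)\}_+$, where $u_+=\max(u,0)$. Using $\mu_1+\mu_3=\mu_2+\mu_4=\nu$ and $\min(1,u)=1-(1-u)_+$, the bounds of \citet{BP24} become
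\begin{equation}\label{eq:LU}
L=\frac{G_1(\rho_c)+G_2(\rho_c)}{\rho_c}-1,\qquad
U=1-\frac{G_3(\rho_c)+G_4(\rho_c)}{\rho_c}.
\end{equation}
A unit that does not comply at $\w$ has the same uptake and outcome in both arms of $\w$. Hence each of $\nu(\w),\mu_1(\w),\dots,\mu_4(\w)$ is a contrast of two arm means,
\begin{equation}\label{eq:contrast}
\frac1N\sum_i\phi\{D_{ik}(\w,+),Y_i(\w,+)\}-\frac1N\sum_i\phi\{D_{ik}(\w,-),Y_i(\w,-)\}.
\end{equation}
The five functions $\phi(d,y)$, all with values in $[0,1]$, are $\I(d=1)$, $\I(d=1)(1-y)$, $1-\I(d=-1)y$, $\I(d=1)y$, and $1-\I(d=-1)(1-y)$.

Estimation therefore faces two obstacles. The share $\rho_c$ is a minimum of $m$ contrasts. In addition, noise in a contrast near the truncation point turns into bias, which averaging over profiles does not remove.

\subsection{Precision under fixed arm sizes}

\begin{proposition}\label{p:fixed}
Under Assumptions \ref{a:er}--\ref{a:wte}, let $\rho\le0.9$ and $N\rho^2\ge C_0K2^K$. Then
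\begin{align*}
\err(\D_{\rm bal})\asymp\mde(\D_{\rm bal})&\asymp\sqrt{\frac{2^K\log(2m)}{N\rho^2}},\\
\err(\D_{\rm fix})\asymp\mde(\D_{\rm fix})&\asymp\sqrt{\frac{2^K/K+m\log(2m)}{N\rho^2}}.
\end{align*}
\end{proposition}

The plug-in estimator attains the first rate, so in a balanced experiment its worst-case error can be improved only by a constant factor. The second rate is attained by oversampling the candidate profiles and replacing the truncation with a polynomial. With a known profile, this saves a factor of order $K$ in sample size and leaves the exponential cost in place.

\subsection{Precision under random arm sizes}\label{sec:random}

Every fixed allocation leaves most profiles thinly sampled, and a population can hide its truncation bias in them. That is no longer possible when the heavily sampled profiles are chosen at random.

\begin{proposition}\label{p:random}
Under Assumptions \ref{a:er}--\ref{a:wte}, let $\rho\le0.9$ and $N\rho^2\ge C_0$. For any $K\ge2$, put $\Lambda=\min\{K,\log_2(N\rho^2)\}$. Then
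\[
\err(\D_{\rm ran})\asymp\mde(\D_{\rm ran})\asymp
\min\left\{1,\ \sqrt{\frac{\Lambda\log\Lambda+m\log(2m)}{N\rho^2}}\right\}.
\]
\end{proposition}

For fixed $\rho$ and $m$, the bounds can thus be estimated at rate $\sqrt{\log N\log\log N/N}$ however large $K$ is. The rate $N^{-1/2}$ is attainable if and only if $K$ stays bounded.

The following design attains the rate. Form three disjoint random pools $P_0$, $P_+$, and $P_-$ of $\lfloor N/4\rfloor$ units each. Spread $P_0$ evenly over the $2m$ arms of the candidate profiles, in order to estimate $\rho_c$. A \emph{block} of size $n$ at $\w$ consists of $n$ units from $P_+$ assigned to $(\w,+)$ and $n$ units from $P_-$ assigned to $(\w,-)$. Let $H$ be the largest integer with $H\le K-1$ and $(H+1)2^H\le N\rho^2/4$, and set
\begin{equation}\label{eq:levels}
n_\ell=2^{H-\ell}\left\lfloor\frac{N}{4(H+1)2^H}\right\rfloor,\qquad \ell=0,\dots,H.
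\end{equation}
Independently for each level $\ell$, draw a regular fraction of $2^\ell$ profiles uniformly at random. Such a fraction is an $\ell$-dimensional affine subspace when profiles are identified with $\mathbb F_2^{K-1}$. Run a new block of size $n_\ell$ at each profile in the fraction. The units outside the pools are spread evenly over all arms and are not used by the estimator.

The widest level gives a first estimate of each $G_j$, and each narrower level estimates the change in bias from doubling the replication. A given profile needs a substantial correction at only a few levels. Suppressing the noise at the other levels costs the factor $\log\Lambda$. The lower bound shows that this cost is unavoidable by spreading the differences $\rho_c-\mu_1(\w)$ over a number of scales proportional to $\Lambda$.

\begin{remark}\label{r:tighter}
Tighter identification bounds are no easier to estimate. If $L\le L^*\le\delta_k$ throughout $\mathcal P$, as for the sharp lower bound, the argument for \eqref{eq:order} shows that every estimator of $L^*$ has worst-case error at least $\mde(\D)/25$. All populations in our lower bounds comply perfectly with the other factors, so imposing the assumptions on every factor does not help either.
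\end{remark}

\begin{remark}\label{r:unknown}
In a simulation with $K=5$, \citet{BP24} find that estimating the least compliant profile widens the estimated bounds by 15--20\%. The worst-case cost of not knowing the profile depends heavily on the design. In the range of Proposition~\ref{p:fixed}, moving from $m=1$ to $m=M$ multiplies the squared minimax error by a factor of order $K$ for balanced designs, $K^2$ for fixed designs, and $2^K/\log K$ for random designs. For fixed $\rho$ and an unknown profile, uniformly consistent estimation in one wave is possible if and only if $K2^K/N\to0$.
\end{remark}

\begin{remark}\label{r:few}
The guarantee in Proposition~\ref{p:random} averages over the draw of the arm sizes, and many different draws must be possible. Under the conditions of Proposition~\ref{p:fixed}, a design that uses at most $S$ allocations can detect $r$ only if $r\gtrsim\sqrt{2^K/(SKN\rho^2)}$.
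\end{remark}

\section{Design illustration}

Take $K=11$, $N=450{,}560$, $\rho=0.6$, and a known least compliant profile. A balanced design places 220 units in each of the 2,048 arms. The design of Section~\ref{sec:random} devotes 112,640 units to the two arms of $\tilde\w$ and runs eleven levels of 20,480 units each.
\begin{center}
\begin{tabular}{lrrrcrr}
\toprule
Level & 10 & 9 & 8 & $\cdots$ & 1 & 0\\
\midrule
Profiles & 1,024 & 512 & 256 & $\cdots$ & 2 & 1\\
Units per arm & 10 & 20 & 40 & $\cdots$ & 5,120 & 10,240\\
\bottomrule
\end{tabular}
\end{center}
The truncation bias of the balanced plug-in estimator is governed by 220 units per arm. Because the corrections telescope, the multilevel estimator has the bias that its thresholded mean would have with 10,240 units in \emph{every} arm. Adding a factor halves the first number but lowers the second only to 8,192. This example shows the mechanism only. We have not optimized the constants in our proofs, and we do not claim an efficiency gain for any particular small $K$.

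\clearpage
\appendix

\noindent This supplement has two parts. Section~\ref{s:tools} reduces the factorial problem to problems about independent observations, and Section~\ref{s:proofs} uses those reductions to prove the results of the main text.

\section{Preliminary results}\label{s:tools}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We use two published facts.
\begin{itemize}
\item[(F1)] The mean of $n$ draws, with or without replacement, from values in an interval of length 2 exceeds its expectation by $t$ or more with probability at most $e^{-nt^2/2}$. The same holds for the lower tail \citep{Hoe63}.
\item[(F2)] For each integer $q\ge1$, some polynomial of degree at most $q$ is within $C/q$ of $u_+$ on $[-1,1]$. There are also two distributions on $[-1,1]$ whose first $q$ moments agree and whose means of $u_+$ differ by at least $c/q$. See \citet{Ber14} and \citet[Lemma 1]{CL11}, where these facts are given for $|u|=2u_+-u$.
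\end{itemize}

\subsection{Reduction for the upper bounds}\label{s:upper}

Estimate each $\nu(\w)$, $\w\in\W$, by the sample version of \eqref{eq:contrast} with at least $n$ units per arm. Let $\widehat\rho$ be the smallest of these estimates, projected onto $[\rho,1]$. By (F1) and a union bound,
\begin{equation}\label{eq:rhohat}
\E|\widehat\rho-\rho_c|\lesssim\sqrt{\log(2m)/n}.
\end{equation}
Given estimates $\widehat G_j$ of $G_j(\widehat\rho)$, define $\widehat L$ and $\widehat U$ by substituting $\widehat G_j$ and $\widehat\rho$ into \eqref{eq:LU}. For $\mu\ge0$, the map $x\mapsto(1-\mu/x)_+$ is $1/\rho$-Lipschitz on $[\rho,1]$. Hence
\begin{equation}\label{eq:stable}
|\widehat L-L|+|\widehat U-U|\le\sum_{j=1}^4\frac{|\widehat G_j-G_j(\widehat\rho)|}{\widehat\rho}+\frac{4|\widehat\rho-\rho_c|}{\rho}.
\end{equation}

Now consider any design made of the three pools and a possibly random list of blocks, as in Section~\ref{sec:random}. To implement it, label $N$ slots by pool, block, and arm, giving unused slots in the pools an arbitrary arm. Then place the units in the slots by an independent uniform permutation. Given the list, this is complete randomization. Equivalently, the seed can generate the slots afterwards by ordering each arm at random, so an estimator may use them.

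Assume $N\ge8m$, and compute $\widehat\rho$ from $P_0$, which has at least $\lfloor N/(8m)\rfloor$ units per arm. Fix $j$. Let $\mu'(\w)$ be the contrast \eqref{eq:contrast} for $\mu_j(\w)$, with its first mean taken over $P_+$ and its second over $P_-$. Put
\[
\theta_{\w}=\widehat\rho-\mu'(\w),\qquad \eta^2=\avg_{\w}\{\mu'(\w)-\mu_j(\w)\}^2.
\]
Each pool is a simple random sample and $\mu_j\ge0$, so
\begin{equation}\label{eq:eta}
\E\eta^2\lesssim1/N,\qquad|\avg_{\w}(\theta_{\w})_+-G_j(\widehat\rho)|\le\eta,\qquad\{\avg_{\w}(\theta_{\w})_+^2\}^{1/2}\le\widehat\rho+\eta.
\end{equation}

Condition on the membership of the pools and on the arrangement of $P_0$. This fixes $\widehat\rho$ and every $\theta_{\w}$, and it leaves the arrangements of $P_+$ and $P_-$ independent and uniform. A \emph{draw} at $\w$ is a variable
\[
X=\widehat\rho-\phi\{D_{ik}(\w,+),Y_i(\w,+)\}+\phi\{D_{i'k}(\w,-),Y_{i'}(\w,-)\},
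\]
where $i\in P_+$ and $i'\in P_-$ are independent and uniform. It has mean $\theta_{\w}$ and lies in an interval of length 2, so its variance is at most 1.

A block of size $n$ yields $n$ exactly independent draws. To obtain them, generate $n$ independent uniform labels from $\{1,\dots,|P_+|\}$, and replace each occurrence of the $r$th distinct label by the unit in the block's $r$th slot of $P_+$. The result is a sample with replacement from $P_+$. Do the same for $P_-$, and use fresh labels for each block. Different blocks remain dependent, but the next lemma shows that this costs little. It is a variance form of the permutation inequalities of \citet{CLL06} and \citet{BCLM11}, and we give a direct proof.

\begin{lemma}\label{l:var}
Fix the list of blocks and condition as above. If $f_a$ is a function of the draws from block $a$, then $\Var(\sum_af_a)\le2\sum_a\Var(f_a)$.
\end{lemma}
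\begin{proof}
Given the arrangements, the $f_a$ are independent. By the law of total variance, it suffices to treat their conditional means. We may therefore suppose that $f_a$ depends only on the occupants of the slots of block $a$, and that it has mean zero.

Let $\tau$ range over the swaps of two slots within $P_+$ or within $P_-$, acting on functions of the arrangements. Put $A=\sum_\tau(I-\tau)$. This operator is self-adjoint and satisfies $\langle f,Af\rangle=\frac12\sum_\tau\|f-\tau f\|^2$, so it is positive definite on functions with mean zero. The set of swaps is closed under conjugation, so $A$ commutes with each $\tau$. It follows that $g_a=A^{-1/2}f_a$, like $f_a$, is unchanged by swaps that avoid block $a$. A swap meets at most two blocks, and therefore
\[
\Big\|\sum_af_a\Big\|^2=\frac12\sum_\tau\Big\|\sum_a(g_a-\tau g_a)\Big\|^2\le\sum_a\sum_\tau\|g_a-\tau g_a\|^2=2\sum_a\|f_a\|^2.\qedhere
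\]
\end{proof}

Suppose that, given the list, $\widehat G_j$ is a sum of functions of single blocks. Let $\mathcal E_j$ be the conditional root mean squared error that it would have for $\avg_{\w}(\theta_{\w})_+$ if the blocks were independent, where the mean also runs over the list. For each list, the dependence leaves the expectation unchanged and at most doubles the variance. The actual conditional error is thus at most $\sqrt2\,\mathcal E_j$. Combining \eqref{eq:rhohat}--\eqref{eq:eta} gives
\begin{equation}\label{eq:master}
\E\big\{|\widehat L-L|+|\widehat U-U|\big\}\lesssim\sqrt{\frac{m\log(2m)}{N\rho^2}}+\sum_{j=1}^4\E\big(\mathcal E_j/\widehat\rho\big).
\end{equation}

\subsection{Reductions for the lower bounds}

We use the following principle. Fix a design and two random populations $\Pi_0$ and $\Pi_1$. Suppose that $\Pi_0$ lies in $\mathcal P$ and has $\delta_k\le0$ with probability at least $0.9$, and that $\Pi_1$ lies in $\mathcal P$ and has $L>r$ with probability at least $0.9$. If the two laws of the seed and data are within total variation distance $1/2$, the design does not detect $r$. Indeed, a test that did would reject with probability at most $0.15$ under $\Pi_0$ and at least $0.72$ under $\Pi_1$. It suffices to bound the distance conditionally on the seed and the assignment.

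In both constructions below, every unit complies with all non-focal factors, no unit defies the focal factor, and outcomes are functions of uptake. Assumptions \ref{a:er}, \ref{a:mono}, and \ref{a:wte} therefore hold. We assume $N\rho^2\ge C_0$ throughout.

\begin{lemma}\label{l:needle}
Let $0<n\le8N$. Suppose that, in every allocation of a design, at least $7m/8$ profiles $\w\in\W$ have $N_{(\w,+)}\le n$. If the design detects $r$, then $r\gtrsim\min\{1,\sqrt{\log(2m)/(n\rho^2)}\}$.
\end{lemma}
\begin{proof}
Put $\epsilon=\min\{\rho/80,\sqrt{\log(1+m/2)/(80n)}\}$. Draw the units independently from four types:
\begin{itemize}
\item with probability $81\rho/80$, a constant complier whose outcome is always 0;
\item with probability $\epsilon$, a \emph{responder}, whose outcome is 1 when it takes the focal factor and 0 otherwise;
\item with probability $1/40$, an always-taker whose outcome is always 1;
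\item with the remaining probability, which exceeds $1/40$, a never-taker whose outcome is always 0.
\end{itemize}
Under $\Pi_1$, responders are constant compliers, and \eqref{eq:LU} shows that $L$ is their share divided by $\rho_c$. Under $\Pi_0$, draw $\tilde\w$ uniformly from $\W$, and let responders be never-takers at $\tilde\w$ and compliers elsewhere. Then $\delta_k=0$. Assumption~\ref{a:lcp} holds in both cases.

Both $N\rho^2$ and $N\epsilon$ are large when $C_0$ is large. By Chebyshev's inequality, in either case there is probability at least $0.9$ that $\rho\le\rho_c\le2\rho$ and the responder share exceeds $\epsilon/2$. On this event $L>\epsilon/(4\rho)$ under $\Pi_1$.

Given $\tilde\w=\w$, the two laws of the data differ only in arm $(\w,+)$. There, probability $\epsilon$ moves between two cells that each have probability at least $1/40$, so the $\chi^2$ divergence per unit is at most $80\epsilon^2$. The likelihood ratio of $\Pi_0$ to $\Pi_1$ is $m^{-1}\sum_{\w\in\W}Q_{\w}$, where $Q_{\w}$ is the likelihood ratio for arm $(\w,+)$. Under $\Pi_1$ the $Q_{\w}$ are independent with mean 1. If $N_{(\w,+)}\le n$, then $\Var(Q_{\w})\le e^{80n\epsilon^2}-1\le m/2$. For the remaining profiles we use $\E|Q_{\w}-1|\le2$. The total variation distance is thus at most $\frac12(2^{-1/2}+\frac14)<\frac12$, and the design does not detect $\epsilon/(4\rho)$.
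\end{proof}

Every design meets the hypothesis with $n=8N/m$. Hence
\begin{equation}\label{eq:base}
\mde(\D_{\rm ran})\gtrsim\min\left\{1,\sqrt{\frac{m\log(2m)}{N\rho^2}}\right\}\gtrsim\frac1{\sqrt{N\rho^2}}.
\end{equation}

The second construction uses a fixed $\tilde\w\in\W$, so it applies even when the profile is known. A \emph{coin with bias} $\beta$ produces independent values $\pm1$ with mean $\beta$.

\begin{lemma}\label{l:coins}
There is a universal constant $C_1$ with the following property. Let $B$ be a set of at least $M/4$ profiles that excludes $\tilde\w$. Let $\pi_0$ and $\pi_1$ be distributions on $[-h,h]$ such that
\begin{equation}\label{eq:gap}
h\le\rho/3,\qquad g:=\E_{\pi_1}\beta_+-\E_{\pi_0}\beta_+\ge C_1\big(h/\sqrt M+1/\sqrt N\big).
\end{equation}
Give each $\w\in B$ a coin, with biases drawn independently from $\pi_0$ or from $\pi_1$, and toss it $N_{(\w,+)}$ times. Suppose that, for every allocation of a design, the two laws of the tosses are within total variation distance $1/2$. If the design detects $r$, then $r\gtrsim g/\rho$.
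\end{lemma}
\begin{proof}
Under $\Pi_0$ or $\Pi_1$, draw $\beta_{\w}$ independently from $\pi_0$ or $\pi_1$ for $\w\in B$, and set $\beta_{\w}=0$ elsewhere. Put
\[
v=\frac{\rho}{\rho+2}\ge h,\qquad t=\frac{|B|}{2M}\big(\E_{\pi_0}\beta_++\E_{\pi_1}\beta_+\big)\in[0,v].
\]
Given the biases, draw the units independently from four types:
\begin{itemize}
\item with probability $\rho$, a constant complier whose outcome is always 0;
\item with probability $\rho/40$, an \emph{active} unit with a score $V$ uniform on $[-v,v]$;
\item with probability $1/20$, an always-taker whose outcome is always 0 or always 1, with equal probabilities;
\item with the remaining probability, a never-taker whose outcome is always 0.
\end{itemize}
An active unit complies everywhere, except that it is a never-taker at $\tilde\w$ if $V<0$. Its outcome is $\I(V<\beta_{\w})$ under uptake $(\w,+)$ and $\I(0\le V<t)$ under uptake $(\w,-)$. Assumption~\ref{a:lcp} holds.

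We first check that $L=\delta_k$ in every realized population. If $\beta_{\w}\ge0$, every complier at $\w$ with $Y_i(\w,+)=0$ is a constant complier. If $\beta_{\w}<0$, every constant complier has $Y_i(\w,+)=0$. In both cases, $\{\rho_c-\mu_1(\w)\}_+$ is the share of units that are constant compliers with $Y_i(\w,+)=1$. Also, $\mu_2(\w)\le\rho_c$ is the share of units that are constant compliers with $Y_i(\w,-)=1$. The claim follows from \eqref{eq:LU}.

Given the biases, $\rho_c\delta_k$ is an average of $N$ independent variables in $[-1,1]$. Its conditional mean is $\kappa\{\avg_{\w}(\beta_{\w})_+-t\}$, where $\kappa=\rho/(80v)=(\rho+2)/80\in[1/40,1]$. Its unconditional mean is therefore at most $-g/320$ under $\Pi_0$ and at least $g/320$ under $\Pi_1$, and its variance is at most $1/N+h^2/M$. The share $\rho_c$ has mean $81\rho/80$ and variance at most $1/N$. For large $C_0$ and $C_1$, Chebyshev's inequality gives probability at least $0.9$ that $\rho\le\rho_c\le2\rho$ and that $\rho_c\delta_k$ is less than $g/640$ from its mean. On this event, $\delta_k<0$ under $\Pi_0$ and $L>g/(1280\rho)$ under $\Pi_1$.

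Only the arms $(\w,+)$ with $\w\in B$ have laws that depend on the biases. In such an arm, active units and always-takers all take the focal factor. Conditional on being one of these two types, $2Y-1$ has mean
\[
\frac{(\rho/40)(\beta_{\w}/v)}{\rho/40+1/20}=\beta_{\w}.
\]
Each observation can therefore be simulated from one toss of the coin at $\w$, by the same rule under $\Pi_0$ and $\Pi_1$. The two laws of the data are within distance $1/2$, so the design does not detect $g/(1280\rho)$.
\end{proof}

\section{Proofs}\label{s:proofs}

By \eqref{eq:order}, it suffices to bound $\err$ from above and $\mde$ from below.

\subsection{Proof of Proposition~\ref{p:fixed} and Remark~\ref{r:few}}

Here $N\rho^2\ge C_0K2^K$, so all the claimed rates are at most a constant. The minimum with 1 in Lemma~\ref{l:needle} and \eqref{eq:base} can therefore be dropped.

\begin{proof}[Balanced designs]
Every arm has at least $n=\lfloor N/2^K\rfloor$ units. Estimate $\mu_j(\w)$ by the sample version of \eqref{eq:contrast}, and set $\widehat G_j=\avg_{\w}\{\widehat\rho-\widehat\mu_j(\w)\}_+$. Then
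\[
\E|\widehat G_j-G_j(\widehat\rho)|\le\avg_{\w}\E|\widehat\mu_j(\w)-\mu_j(\w)|\le n^{-1/2}.
\]
The upper bound follows from \eqref{eq:rhohat} and \eqref{eq:stable}. The lower bound is Lemma~\ref{l:needle} with $n=\lceil N/2^K\rceil$.
\end{proof}

\begin{proof}[Upper bound for fixed designs]
Put $q=\lceil K/5\rceil$, $b=\lfloor N/(8Mq)\rfloor\ge1$, and $h=8/\sqrt b$. Use the three pools with one block of size $2qb$ at every profile. We bound $\mathcal E_j$, so we may treat the blocks as independent.

Fix a profile, and write $\theta=\theta_{\w}$ and $u=\theta/h$. From half of the draws form $q$ independent means $\overline X_1,\dots,\overline X_q$ of $b$ draws each. Let $\overline X$ be the mean of the other half. Let $p(x)=\sum_{l\le q}p_lx^l$ be the polynomial in (F2). It is bounded by $C$ on $[-1,1]$, and hence so are its Chebyshev coefficients. The absolute coefficients of the $l$th Chebyshev polynomial sum to at most $3^l$, so $\sum_l|p_l|\le C3^q$. Define
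\[
\widehat P=h\sum_{l=0}^qp_l\prod_{i=1}^l\frac{\overline X_i}{h},\qquad
T=\widehat P\,\I(|\overline X|\le h/2)+\overline X_1\,\I(\overline X>h/2).
\]
Then $\E\widehat P=hp(u)$. Because $\E(\overline X_i/h)^2\le1+u^2$, we also have $\E(\widehat P-\theta_+)^2\le Ch^29^q(1+u^2)^q$. The variable $\overline X$ is independent of $(\widehat P,\overline X_1)$.

Consider first the event $|\overline X|\le h/2$. If $|u|\le1$, it contributes at most $Ch/q$ to the absolute bias of $T$ for $\theta_+$, and at most $C18^qh^2$ to the mean squared error. If $|u|>1$, it has probability at most $e^{-8qu^2}$ by (F1), while $9^q(1+u^2)^q\le e^{4qu^2}$. Its contributions are then at most $Che^{-2q}$ and $Ch^2e^{-4q}$.

On the event $|\overline X|>h/2$, the conditional variance of $T$ given $\overline X$ is at most $1/b$. Its conditional bias is zero unless $\overline X$ and $\theta$ have opposite signs, in which case it has size $h|u|$. By (F1), that case has probability at most $e^{-32q(|u|+1/2)^2}\le e^{-64q|u|}$. The contributions of this event are thus at most $h/q$ and $Ch^2$.

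Let $\widehat G_j$ be the average of $T$ over the profiles. Since $18^{1/5}<2$, we have $q^218^q\lesssim M$, and so
\[
\mathcal E_j^2\lesssim\frac{h^2}{q^2}+\frac{18^qh^2}{M}\lesssim\frac1{q^2b}\lesssim\frac{2^K}{KN}.
\]
Now apply \eqref{eq:master}, using $\widehat\rho\ge\rho$.
\end{proof}

\begin{proof}[Lower bound for fixed designs, and Remark~\ref{r:few}]
Let the design use at most $S$ allocations. If $2^K/(SK)$ is below a universal constant, the bound in Remark~\ref{r:few} follows from \eqref{eq:base}. We may therefore take $2^K/(SK)$, and hence $K$, to be large.

Put $n=2SN/M$. In each allocation, at most $M/(2S)$ profiles have $N_{(\w,+)}>n$. Hence there is a set $B$ of at least $M/2-1\ge M/4$ profiles, excluding $\tilde\w$, that have $N_{(\w,+)}\le n$ in every allocation. Put $h^2=K/(16en)$. Let $\pi_0$ and $\pi_1$ be the distributions in (F2) with $q=K$, rescaled to $[-h,h]$ and ordered so that
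\[
g\ge\frac{ch}K\asymp\sqrt{\frac{2^K}{SKN}}.
\]
Condition \eqref{eq:gap} holds because $N\rho^2\ge C_0K2^K$ and because $K$ and $2^K/(SK)$ are large.

Relative to fair coins, $n'\le n$ tosses $x_1,\dots,x_{n'}$ have density $\E\prod_i(1+\beta x_i)$, with the expectation taken over the bias. The products of distinct $x_i$ are orthonormal under fair coins. The squared $L^2$ distance between the two densities is therefore
\[
\sum_{l>K}\binom{n'}l\big(\E_{\pi_1}\beta^l-\E_{\pi_0}\beta^l\big)^2\le4\sum_{l>K}\Big(\frac{enh^2}l\Big)^l\le4\sum_{l>K}16^{-l}\le16^{-K}.
\]
Summing over the coins, the total variation distance is at most $M4^{-K}\le1/2$. Lemma~\ref{l:coins} now proves Remark~\ref{r:few}. Taking $S=1$ and combining with \eqref{eq:base} completes the proof of Proposition~\ref{p:fixed}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:random}}

\begin{proof}[Upper bound]
The estimator $\widehat L=\widehat U=0$ has error at most 2. This accounts for the minimum with 1 and covers the case $N<8m$. Otherwise use the design of Section~\ref{sec:random}. By \eqref{eq:levels}, its blocks fit within the pools, and
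\[
2\le H+1\le\Lambda,\qquad 2^\ell n_\ell=n_0\ge\frac N{8(H+1)}.
\]
We again bound $\mathcal E_j$, treating the blocks as independent.

Put $\lambda=4\sqrt{\log(H+1)}>1$. For the mean $\overline X$ of $n$ draws at a profile with $\theta_{\w}=\theta$, define $T_n=\overline X\,\I(\overline X>\lambda/\sqrt n)$. Since $|T_n-\theta_+|\le\lambda/\sqrt n+|\overline X-\theta|$,
\begin{equation}\label{eq:T}
\E(T_n-\theta_+)^2\le4\lambda^2/n.
\end{equation}
A block at level $H$ reports $T_{n_H}$. A block at level $\ell<H$ reports
\[
\Delta_\ell=T_{n_\ell}-\tfrac12\big(T'_{n_{\ell+1}}+T''_{n_{\ell+1}}\big),
\]
where the first term uses all of the block's draws and the other two use its two halves. Let $\widehat G_j$ be the sum, over levels, of the average report at each level.

Every profile is equally likely to appear in a given fraction. The expectations therefore telescope to $\avg_{\w}\E T_{n_0}$, and by \eqref{eq:T} the squared bias is at most $4\lambda^2/n_0$.

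The affine group of $\mathbb F_2^{K-1}$ is doubly transitive. A random regular fraction thus has the same first- and second-order inclusion probabilities as a simple random sample of its size. It follows that the average at level $\ell<H$ has variance at most $2^{-\ell}\avg_{\w}\E\Delta_\ell^2$.

To bound $\E\Delta_\ell^2$ at a given profile, write $s=\lambda/\sqrt{n_\ell}$. Let $R$ be the larger absolute deviation of the two half-sample means from $\theta$. All three means lie in $[\theta-R,\theta+R]$, and (F1) gives $\P(R\ge t)\le4e^{-n_\ell t^2/4}$. We have $\Delta_\ell=0$ if all three means are at most $s$, and also if all three exceed $\sqrt2s$. In the remaining case, $[\theta-R,\theta+R]$ meets $[s,\sqrt2s]$. Each of the three thresholded means then lies in $[0,\sqrt2s+2R]$, so $|\Delta_\ell|\le\sqrt2s+2R$. In particular, $\E\Delta_\ell^2\lesssim s^2$ for every $\theta$.

If $\theta\notin[s/2,2s]$, the remaining case forces $R\ge s/2$, and so $|\Delta_\ell|\le5R\,\I(R\ge s/2)$. Integrating the tail bound gives
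\[
\E\Delta_\ell^2\le25\Big(s^2+\frac{16}{n_\ell}\Big)e^{-\lambda^2/16}\lesssim\frac{s^2}{H+1}.
\]
The threshold $s$ grows by a factor $\sqrt2$ from one level to the next, so a given $\theta$ lies in $[s/2,2s]$ at no more than five levels. Moreover, $2^{-\ell}s^2=\lambda^2/n_0$ at every level. Hence, at every profile,
\[
\sum_{\ell<H}2^{-\ell}\E\Delta_\ell^2\lesssim\lambda^2/n_0.
\]

It remains to treat level $H$. If $H=K-1$, this level contains all profiles, and by \eqref{eq:T} its average has variance at most $4\lambda^2/n_0$. If $H<K-1$, then \eqref{eq:eta} and \eqref{eq:T} bound the variance by
\[
2^{-H}\avg_{\w}\E T_{n_H}^2\le8\lambda^2/n_0+2^{1-H}(\widehat\rho+\eta)^2.
\]
In this case the maximality of $H$ gives $2^{-H}<8(H+2)/(N\rho^2)$. The levels are independent, and $\lambda^2/n_0\lesssim\Lambda\log\Lambda/N$. In both cases we obtain
\[
\frac{\mathcal E_j}{\widehat\rho}\lesssim\sqrt{\frac{\Lambda\log\Lambda}{N\rho^2}}+\frac\eta\rho.
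\]
The upper bound follows from \eqref{eq:eta} and \eqref{eq:master}.
\end{proof}

\begin{proof}[Lower bound]
In view of \eqref{eq:base}, it suffices to show that $\mde(\D_{\rm ran})\gtrsim\sqrt{\Lambda\log\Lambda/(N\rho^2)}$ when $\Lambda$ exceeds a large universal constant. In this part of the proof, let $H=\lfloor\Lambda/4\rfloor$. For a small constant $c_1$ chosen below, put
\[
\sigma=c_1\sqrt{H\log H/N},\qquad\sigma_\ell=2^\ell\sigma\quad(\ell=1,\dots,H).
\]
Let $\gamma_0$ be the point mass at zero, and let $\gamma_\ell$ be uniform on $\{-\sigma_\ell,\sigma_\ell\}$. Define the probability distributions
\[
\pi_0=\frac12\gamma_0+\frac1{2H}\sum_{\ell=1}^H\gamma_\ell,\qquad
\pi_1=\pi_0+\frac1{2H}\sum_{\ell=1}^H2^{-\ell}(\gamma_\ell-\gamma_0).
\]
They have $h=2^H\sigma$ and $g=\sigma/4$. Since $N\rho^2\ge2^{4H}$ and $M\ge2^{4H-1}$,
\[
\frac h\rho\le c_12^{-H}\sqrt{H\log H},\qquad\frac h{\sqrt M}\le2^{1/2-H}\sigma,\qquad\sigma\sqrt N=c_1\sqrt{H\log H}.
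\]
Thus \eqref{eq:gap} holds once $H$ is large in terms of $c_1$.

The key step is to show that, for every number $n\ge1$ of tosses of one coin, the $\chi^2$ divergence of the law under $\pi_1$ from the law under $\pi_0$ satisfies
\begin{equation}\label{eq:chi}
\chi_n^2\le\frac{Cn\sigma^2}{H\log H}.
\end{equation}
In words, no amount of replication yields more than $C\sigma^2/(H\log H)$ of information per unit.

Let $\E_*$ denote expectation under $n$ fair tosses, and let $f_\ell$ be the density under $\gamma_\ell$ relative to that law. The density under $\pi_0$ is $(H+\sum_\ell f_\ell)/(2H)$, so
\[
2H\chi_n^2=\E_*\frac{\{\sum_\ell2^{-\ell}(f_\ell-1)\}^2}{H+\sum_\ell f_\ell}.
\]
Put $u_\ell=n\sigma_\ell^2$ and $A_\ell=\E_*\{(f_\ell-1)^2/(H+f_\ell)\}$. Since $2^{-\ell}=\sigma\sqrt{n/u_\ell}$, Minkowski's inequality gives
\[
\sqrt{2H\chi_n^2}\le\sum_\ell2^{-\ell}\sqrt{A_\ell}=\sigma\sqrt n\sum_\ell\sqrt{A_\ell/u_\ell}.
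\]
We bound $A_\ell$ in two ways. First, $|f_\ell-1|\le H+f_\ell$, so $A_\ell\le\E_*|f_\ell-1|\le2$. Second,
\[
\E_*f_\ell^2=\tfrac12\big\{(1+\sigma_\ell^2)^n+(1-\sigma_\ell^2)^n\big\}\le\cosh u_\ell,
\]
so $A_\ell\le(\cosh u_\ell-1)/H\le u_\ell^2e^{u_\ell}/H$.

The $u_\ell$ form a geometric sequence with ratio 4. Use the second bound when $u_\ell\le\frac12\log H$ and the first bound otherwise. This gives
\[
\sum_\ell\sqrt{\frac{A_\ell}{u_\ell}}
\le H^{-1/4}\!\!\sum_{u_\ell\le\frac12\log H}\!\!\sqrt{u_\ell}\ +\!\!\sum_{u_\ell>\frac12\log H}\!\!\sqrt{\frac2{u_\ell}}
\ \le\ \frac{\sqrt{2\log H}}{H^{1/4}}+\frac4{\sqrt{\log H}}\ \lesssim\ \frac1{\sqrt{\log H}},
\]
which proves \eqref{eq:chi} with a constant that does not depend on $c_1$.

Let $B$ contain all profiles except $\tilde\w$, and fix any allocation. Kullback--Leibler divergence is at most $\chi^2$ divergence and adds over independent coins. There are at most $N$ tosses in all, so \eqref{eq:chi} bounds the total divergence by $Cc_1^2$. Choose $c_1$ to make this at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$ for every allocation. Lemma~\ref{l:coins} therefore applies to every one-wave design, and
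\[
\mde(\D_{\rm ran})\gtrsim\frac\sigma\rho\asymp\sqrt{\frac{\Lambda\log\Lambda}{N\rho^2}}.\qedhere
\]
\end{proof}

\end{document}
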